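# Lower Bounds for Binary Response Factor-Augmented Regression under Pairwise Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Cong, Liu and Yang (2025) estimate a binary response regression on latent factors at the rate $T^{-1/2}$ when the number of predictors satisfies $\sqrt T/N\to0$. Their mixing condition restricts the idiosyncratic errors two at a time. We study what any estimator can achieve under such a condition when $T$ is polynomial in $N$.

For the logit with three factors and every $\kappa>0$, we construct designs in which the worst-case error of any estimator of the intercept is at least $N^{-1-\kappa}$. These designs have a bounded index, known loadings and pairwise independent errors with known marginals. The exponent in the condition is therefore optimal, although six predictors would suffice for a linear response.

We then take one factor, bounded regressors, loadings bounded below by a positive constant and serially independent data. For links with $s\ge3$ derivatives we attain the rate $T^{-1/2}+N^{-1}(\log N)^{2-s+o(1)}$, and we construct a link for which this rate is optimal. In the same one-factor setting, the probit and logit allow a polynomial gain.

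## 1 Introduction

Regressions on estimated factors have been a standard forecasting tool since Stock and Watson (2002). Bai and Ng (2006) show that, in the linear case, estimating the factors is harmless when $\sqrt T/N\to0$. Gonçalves and Perron (2014) derive the bias of order $1/N$ that appears otherwise. Later work corrects this bias, including Gonçalves and Perron (2020) under cross-sectional dependence and Jiang, Uematsu and Yamagata (2025) under weak factors. Bai and Ng (2008) treat nonlinear extremum estimators under a stronger growth condition.

Cheng, Cong, Liu and Yang (2025), henceforth CCLY, consider the model
$$y_{t+h}=1\{\beta_0+\beta_w^\top w_t+\beta_f^\top f_t\ge\epsilon_{t+h}\},\qquad x_{it}=\lambda_i^\top f_t+e_{it},\quad i\le N.\tag{1.1}$$
Here $w_t\in\mathbb R^p$ is observed, $f_t\in\mathbb R^d$ is latent, and $\epsilon_t$ has a known distribution function $\Phi$, the link. Their Theorem 2 gives root-$T$ asymptotic normality when $\sqrt T/N\to0$. It assumes a bounded index, three derivatives of $\Phi$, and a bound on the mixing coefficients between pairs of error series.

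The linear theory suggests that a bias correction should relax this growth condition substantially, especially if the error covariance matrix is known. Corrections for small measurement errors in nonlinear models are indeed available (Evdokimov and Zeleneev, 2023), but they need the higher moments of the error to be of smaller order than its variance. Pairwise mixing does not ensure this for a cross-sectional average.

Existing results do not tell us whether another method could succeed. The lower bounds of Fan and Gu (2024) and Chai, Fan, Gao and Yin (2026) concern prediction error rather than coefficients. Taupin (2001) and Butucea and Taupin (2008) give upper bounds, depending on the smoothness of the regression function, for a known measurement error law.

This paper makes three contributions, all for serially independent data.

(i) For the logit with three factors, the condition $\sqrt T/N\to0$ cannot be replaced by $\sqrt T/N^{1+\kappa}\to0$ for any $\kappa>0$, if root-$T$ consistency is to hold uniformly. This applies to every estimator, even when all mixing coefficients between distinct series vanish.

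(ii) With one factor, we construct a fixed link with $s$ derivatives for which the coefficient of a randomized regressor cannot be estimated better than $N^{-1}(\log N)^{2-s-o(1)}$ when $T$ is polynomial in $N$.

(iii) With one factor, bounded regressors and loadings bounded below by a positive constant, we match (ii) up to powers of $\log\log N$. The estimator allows unknown loadings, unknown error laws and the cross-sectional dependence permitted by CCLY.

Several ingredients have earlier sources. Moving a component between a latent regressor and its measurement error goes back to Reiersøl (1950). Janson (1988) and Avanzi et al. (2021) show that averages of pairwise independent variables can be far from normal. Signed mixtures of product laws appear in the theory of finite exchangeability (Kerns and Székely, 2006), and Stefanski (1989) uses the behaviour of the logistic function in the complex plane in a measurement error problem. Our estimator uses the identity of Kotlarski (1967), as do Li and Vuong (1998) and Schennach (2004).

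Section 2 gives the assumptions and results, and Section 3 concludes. All proofs are in the appendix.

We use the following notation. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the total variation norm of a signed measure, and $\rho_{\min}$ is the smallest eigenvalue. We identify densities with measures. We write $\mathcal F\mu(\theta)=\int e^{\mathrm i\theta^\top r}\mu(dr)$ and $\exp_*(\mu)=\sum_{j\ge0}\mu^{*j}/j!$, and $\delta_0$ is the unit mass at zero. Constants $c,C>0$ may change between appearances and never depend on $N$ or $T$.

## 2 Lower bounds and asymptotic theory

### 2.1 Model and assumptions

Let $z_t=(1,w_t^\top,f_t^\top)^\top$, $e_t=(e_{1t},\dots,e_{Nt})^\top$ and $\Lambda=(\lambda_1,\dots,\lambda_N)^\top$. The sample consists of $T$ triples $(y_{t+h},w_t,x_t)$. Fix $\delta>0$. Let $\alpha_{ij}$ be the strong mixing coefficient between $e_{it}$ and $e_{jt}$, and put $\bar\alpha_{ij}=\alpha_{ij}^{\delta/(4+\delta)}$.

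**Assumption 1.**

1. The sequences $\{(w_t,f_t)\}$, $\{e_t\}$ and $\{\epsilon_t\}$ are mutually independent, and each is i.i.d. over $t$.
2. The loadings are nonrandom, $\|\lambda_i\|\le M$ and $\rho_{\min}(\Lambda^\top\Lambda/N)\ge1/M$.
3. $\mathbb Ee_{it}=0$, $\mathbb E|e_{it}|^{4+\delta}\le M$ and $\sum_{i,j}\bar\alpha_{ij}\le MN$.
4. $\mathbb E\|z_t\|^{4+\delta}\le M$, $\rho_{\min}(\mathbb Ez_tz_t^\top)\ge1/M$, $\|\beta\|\le M$ and $|\beta^\top z_t|\le M$.

**Assumption 2.** The link $\Phi$ is known, $\Phi'>0$, and $\Phi$ has $s\ge3$ bounded continuous derivatives. Both $\log\Phi$ and $\log(1-\Phi)$ have negative second derivatives.

With $s=3$, these are the conditions of CCLY specialized to serially independent data and bounded loadings, with constants uniform in $N$. We read their bounds on the curvature of the log-likelihood on bounded sets, as one must for the probit and logit. A lower bound for this special case also applies to the general one.

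**Assumption 3.** $d=1$, $\lambda_i\ge1/M$ for all $i$, and $\|z_t\|\le M$.

Assumption 3 is used only in the one-factor results. We focus throughout on $\beta_0$ and $\beta_w$, which are unaffected by rotations of the factors.

### 2.2 Lower bounds

Fix an integer $\nu>4+\delta$. A *pairwise independent design* is a data generating process that satisfies Assumption 1 and in which $e_{1t},\dots,e_{Nt}$ are pairwise independent Student $t_\nu$ variables. Any two error series are then independent, and the error covariance matrix is a known multiple of the identity.

As is usual for minimax bounds, the designs may depend on $N$. Estimators may be randomized and may use the loadings.

**Theorem 1.** *Let $\Phi$ be logistic, $d=3$ and $p=0$, and let $\lambda_1,\lambda_2,\dots$ cycle through the three coordinate vectors. For every $\kappa>0$ and $a\ge1$ there are constants $M$ and $C$ with the following property. For all large $N$ there are two pairwise independent designs $\mathbb P_0,\mathbb P_1$, both with $\beta_f=(1,1,1)^\top$, such that for all $T\le N^a$ and every estimator $\widehat\beta_0$,*
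$$\max_{\iota=0,1}\mathbb P_\iota\Big(|\widehat\beta_0-\beta_0^{(\iota)}|\ge N^{-1-\kappa}\Big)\ge\frac12-\frac CN.$$

To obtain contribution (i), apply Theorem 1 with $\kappa/2$ in place of $\kappa$ and take $\sqrt T\asymp N^{1+3\kappa/4}$. Then $\sqrt T/N^{1+\kappa}\to0$, but no estimator is root-$T$ consistent along both sequences of designs. This covers analytical, jackknife and bootstrap corrections alike.

The obstruction comes from the nonlinearity. For a linear response with the same predictors, one could regress on $(x_{1t},x_{2t},x_{3t})$ and use $(x_{4t},x_{5t},x_{6t})$ as instruments. This is root-$T$ consistent with $N=6$.

The proof hides a rare common shock in the errors while keeping them exactly pairwise independent. Pairs of predictors reveal nothing about how the three components of this shock interact. Since the logistic odds $e^u$ have period $2\pi\mathrm i$, we can move such an interaction between the errors and the factors, preserve the logit form and shift the intercept.

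With one factor, pairs of predictors are more informative, and the smoothness of the link becomes decisive.

**Theorem 2.** *Fix an integer $s\ge3$ and $\kappa>0$, and let $\Phi_*$ be the probit or logit link. There are a constant $M$ and a link $\Phi$ satisfying Assumption 2, with $\|\Phi-\Phi_*\|_{C^2}\le\kappa$, for which the following holds.*

*For every $a\ge1$ there are $c,C>0$ and, for all large $N$, two pairwise independent designs satisfying Assumption 3, such that for all $T\le N^a$ and every estimator $\widehat\beta_w$,*
$$\max_{\iota=0,1}\mathbb P_\iota\left(|\widehat\beta_w-\beta_w^{(\iota)}|\ge\frac{c}{N(\log N)^{s-2}(\log\log N)^{2s-3}}\right)\ge\frac12-\frac CN.$$
*In both designs $\lambda_i=1$, and $w_t$ is a fair coin independent of $f_t$.*

The link in Theorem 2 does not depend on $N$, $T$ or $a$. We next show that the power of $\log N$ is correct.

### 2.3 Estimation with one factor

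Split the sample into three equal parts, with averages $\mathrm{av}_1,\mathrm{av}_2,\mathrm{av}_3$. Put
$$\gamma=\frac1{4+2\delta},\qquad n=\lfloor N^\gamma\rfloor,\qquad m=2\Big\lfloor\frac{\gamma\log N}{10\log\log N}\Big\rfloor.$$
The procedure uses small constants $\theta_0,\theta_1$ and a large constant $M_1$, which depend only on $M$ and $\delta$.

**Step 1: Loadings.** Draw uniformly at random an index $i_0$ and a set $I$ of $n$ other indices. With $v_t=\sin(\theta_0x_{i_0t})$, define
$$\widehat\lambda_i=\mathrm{av}_1[x_{it}(v_t-\mathrm{av}_1v_t)],\qquad X_{it}=\frac{x_{it}}{\widehat\lambda_i},\qquad \widehat f_t=\frac{\sum_{i\le N}x_{it}}{\sum_{i\le N}\widehat\lambda_i}.$$

**Step 2: The average characteristic function of the errors.** For $|\theta|\le\theta_1$, let
$$U_t(\theta)=\frac1n\sum_{i\in I}e^{\mathrm i\theta X_{it}},\qquad V_t(\theta)=\frac{\mathrm i}{n(n-1)}\sum_{i\ne j\in I}(X_{it}-X_{jt})e^{\mathrm i\theta X_{it}},$$
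and set $\widehat\phi(\theta)=\exp\int_0^\theta(\mathrm{av}_2V_t/\mathrm{av}_2U_t)$.

**Step 3: Corrected moments.** With $z=(1,w^\top,f)^\top$, let
$$q_b(y,w,f)=\{y-\Phi(b^\top z)\}W(b^\top z)z,$$
where $W(u)=1+e^u$ for the logit and $W=1$ otherwise. Lemma A.3 approximates $q_b$, as a function of $f$, by $\Pi q_b=\sum_{|l|\le m}c_l(b,y,w)e^{\mathrm il\theta_1f/m}$.

Let $R_b=\chi_1(f)(q_b-\Pi q_b)$, where $\chi_1$ is smooth, equals one for $|f|\le M_1-1$ and vanishes for $|f|\ge M_1$. Define
$$\widehat\Psi(b)=\mathrm{av}_3\Big[R_b(y_{t+h},w_t,\widehat f_t)+\sum_{|l|\le m}c_l(b,y_{t+h},w_t)\frac{U_t(l\theta_1/m)}{\widehat\phi(l\theta_1/m)}\Big].$$
The estimator $\widehat\beta$ minimizes $\|\widehat\Psi(b)\|$ over $\|b\|\le M_1$. If a denominator vanishes, we set $\widehat\beta=0$.

**Theorem 3.** *Let Assumptions 1 to 3 hold and let $T\ge N\to\infty$. Along any sequence of designs,*
$$|\widehat\beta_0-\beta_0|+\|\widehat\beta_w-\beta_w\|=O_P\left(\frac1{\sqrt T}+\frac1N\Big(\frac{\log\log N}{\log N}\Big)^{s-2}\right).$$
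*For the probit and logit links, the left side is $O_P(T^{-1/2}+N^{-1-\gamma/21})$.*

The term $T^{-1/2}$ is unavoidable even with an observed factor. Hence, for the link and constant $M$ of Theorem 2 and $N\le T\le N^a$, the optimal rate for $\beta_w$ under Assumptions 1 to 3 is
$$T^{-1/2}+N^{-1}(\log N)^{2-s+o(1)}.$$

At the smoothness $s=3$ assumed by CCLY, root-$T$ estimation in this class is possible when $\sqrt T=O(N\log N/\log\log N)$. For the link of Theorem 2 and polynomial $T$, it is impossible once $\sqrt T/\{N\log N(\log\log N)^3\}\to\infty$.

Since $\gamma$ does not depend on $M$, Theorems 1 and 3 also show that the best exponent for the logit differs between the one-factor and three-factor classes.

## 3 Conclusion

Pairwise mixing gives enough information for a linear factor-augmented regression, but it can leave the bias of a binary response regression almost entirely uncorrectable. The exponent in the growth condition of CCLY is optimal for the three-factor logit. In the one-factor class of Assumptions 1 to 3, three derivatives of the link guarantee a gain of one logarithm, up to iterated logarithms, and no more.

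The results have limits. Theorem 1 concerns the intercept and grouped loadings, and its bound on the index grows as $\kappa$ decreases. Theorem 3 assumes serial independence, and its polynomial gain for the probit and logit is not claimed to be optimal. The probit with several factors and the logit with two factors remain open.

## A Appendix

### A.1 Lemmas and proofs

Lemma A.1 hides a common shock in pairwise independent errors, and Lemma A.2 turns this into a lower bound. Lemmas A.3 and A.4 support Theorem 3. Put $J=2\nu+2$.

**Lemma A.1.** *Let $\|\lambda_i\|\le1$. There are constants $c_0,C$, depending only on $\nu$, with the following property. Let $k$ be a signed measure on $\mathbb R^d$, with positive and negative parts $k_\pm$, such that*
$$\int(1+\|r\|)^Jd|k|\le1,\qquad\int\|r\|^2(1+\|r\|)^Jd|k|\le\frac{c_0}N.$$
*Suppose that, for some $\Theta\in(0,\infty]$, we have $\mathcal Fk(s_1\lambda_i+s_2\lambda_j)=0$ for all $i,j$ whenever $|s_1|+|s_2|\le\Theta$. Define the compound Poisson laws $A_\pm=\exp_*(k_\pm-\|k_\pm\|\delta_0)$.*

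*Then $A_+=A_-*\exp_*(k)$, and there are laws $\Xi_\pm$ on $\mathbb R^N$ such that:*

*(a) if $R\sim A_\pm$ and $\xi\sim\Xi_\pm$ are independent, with the same sign, then $\Lambda R+\xi$ has pairwise independent $t_\nu$ coordinates;*

*(b) $\|\Xi_+-\Xi_-\|\le CN^2e^{-\Theta/4}$.*

**Lemma A.2.** *Let $k$ be as in Lemma A.1. Let $\mu^0,\mu^1$ be finite measures of mass at least $c$ whose normalizations are laws of $(y,w,f)$ under (1.1). Suppose that*
$$\|A_+*\mu^0-A_-*\mu^1\|+N^2e^{-\Theta/4}\le CN^{-a-1},\tag{A.1}$$
*where convolution acts on $f$. Let $\mathbb P_0$ combine $\mu^0$ with the errors built from $A_+$, and let $\mathbb P_1$ combine $\mu^1$ with those built from $A_-$.*

*If a coefficient differs by $\eta$ between the designs and $T\le N^a$, then under one of them any given estimator of that coefficient errs by at least $\eta/2$ with probability at least $1/2-C'/N$.*

**Lemma A.3.** *For every large even $m$ there is a linear map taking $q\in C[-4M_1,4M_1]$ to $\Pi q(f)=\sum_{|l|\le m}c_le^{\mathrm il\theta_1f/m}$ such that:*

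*(a) $\max_l|c_l|\le(Cm)^m\|q\|_\infty$ and $\sup_{|f|\le M_1}|\Pi q(f)|\le3\|q\|_\infty$;*

*(b) $\|q-\Pi q\|_{C^2[-M_1,M_1]}\le Cm^{2-s}\|q\|_{C^s}$;*

*(c) if $q$ is entire and $|q(z)|\le C'e^{C'|z|^2}$, the left side of (b) is at most $C^mm^{-m/4}$.*

**Lemma A.4.** *Let the conditions of Theorem 3 hold. Put $r_{NT}=T^{-1/2}+N^{-1}$ and $\varrho=r_{NT}/\sqrt n$, and let $\mathbb E^*$ denote integration over $e_t$ alone. There is a variable $\widehat a$, determined by the selected indices and the first subsample, that lies between two positive constants with probability approaching one. With $f_t^\circ=f_t/\widehat a$ and $t$ in the third subsample:*

*(a) $\mathbb E^*(\widehat f_t-f_t^\circ)$ and $\mathbb E^*(\widehat f_t-f_t^\circ)^2$ are $O_P(r_{NT})$;*

*(b) $Z_t(\theta)=U_t(\theta)/\widehat\phi(\theta)-e^{\mathrm i\theta f_t^\circ}$ satisfies $\mathbb E^*Z_t(\theta)=O_P(\varrho)$ and $\mathbb E^*|Z_t(\theta)|^2=O_P(1/n)$.*

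*These bounds are uniform in $|\theta|\le\theta_1$ and in the value of $z_t$.*

**Proof of Lemma A.1.** Since $\mathcal Fk(0)=0$, we have $\|k_+\|=\|k_-\|\le1/2$. This gives $A_+=A_-*\exp_*(k)$. We may take $N$ even, by adding a unit with loading $\lambda_1$ and discarding it afterwards.

(a) Fix a sign and drop it. The signed measure $A^{-1}=\exp_*(\|k_\pm\|\delta_0-k_\pm)$ has mass one and satisfies $|A^{-1}|\le e\exp_*(|k|)$. The weight $(1+\|r\|)^J$ is submultiplicative, and $\|r_1+\dots+r_j\|^2\le j\sum_l\|r_l\|^2$. Therefore
$$\|A^{-1}\|\le e^2,\qquad\int\|r\|^2(1+\|r\|)^Jd|A^{-1}|\le\frac{ec_0}N\sum_j\frac{j^2}{j!}\le\frac{Cc_0}N.\tag{A.2}$$

Let $g$ be the $t_\nu$ density, and define
$$g_i(x)=\int g(x-\lambda_i^\top r)A^{-1}(dr),\qquad g_{ij}(x,x')=\int g(x-\lambda_i^\top r)g(x'-\lambda_j^\top r)A^{-1}(dr).$$
We have $|g'|\le Cg$ and $g(x-v)\le C(1+|v|)^{\nu+1}g(x)$. Hence $g(x-v)=g(x)\{1+\rho_x(v)\}$ with $|\rho_x(v)|\le C|v|(1+|v|)^{\nu+1}$.

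By (A.2) and the Cauchy–Schwarz inequality, $|g_i/g-1|\le C\sqrt{c_0/N}$. Similarly, with arguments suppressed,
$$\frac{|g_{ij}-g_i\otimes g_j|}{g\otimes g}=\Big|\int\rho_x\rho_{x'}\,dA^{-1}-\int\rho_x\,dA^{-1}\int\rho_{x'}\,dA^{-1}\Big|\le\frac{Cc_0}N.$$
For small $c_0$, the function
$$Q_{ij}=g_i\otimes g_j+(N-1)(g_{ij}-g_i\otimes g_j)$$
is therefore nonnegative. It is a probability density with marginals $g_i$ and $g_j$.

Draw a uniform perfect matching of $\{1,\dots,N\}$. Independently for each matched pair, draw $(\xi_i,\xi_j)$ from $Q_{ij}$. This defines $\Xi$. Two given units are matched with probability $1/(N-1)$, and otherwise they are conditionally independent with densities $g_i$ and $g_j$. Their joint density is thus $g_{ij}$. Its Fourier transform is
$$\mathcal Fg(s_1)\,\mathcal Fg(s_2)\big/\mathcal FA(s_1\lambda_i+s_2\lambda_j).\tag{A.3}$$
Adding $\Lambda R$ cancels the denominator, which proves (a).

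(b) The two versions of (A.3) agree when $|s_1|+|s_2|\le\Theta$. Moreover, $|1/\mathcal FA_\pm|\le e$ and $|\mathcal Fg(s)|\le Ce^{-|s|}$. Fourier inversion gives $\sup|g_{ij}^+-g_{ij}^-|\le Ce^{-\Theta/2}$.

Both densities are at most $Cg\otimes g$, and $\sqrt g$ is integrable. Hence $\|g_{ij}^+-g_{ij}^-\|\le Ce^{-\Theta/4}$, and the same holds for their marginals. It follows that $\|Q_{ij}^+-Q_{ij}^-\|\le CNe^{-\Theta/4}$. Summing over the matched pairs proves (b). ∎

**Proof of Lemma A.2.** Convolution with $A_\pm$ preserves mass. The masses of $\mu^0$ and $\mu^1$ therefore differ by at most $CN^{-a-1}$, and (A.1) survives normalization.

In either design, $x_t=\Lambda(f_t+R_t)+\xi_t$, with $\xi_t$ independent of $(y_{t+h},w_t,f_t+R_t)$. By (A.1) and Lemma A.1(b), the laws of one observation differ by at most $CN^{-a-1}$. The laws of the sample differ by at most $C/N$. The events that the estimate is strictly within $\eta/2$ of each of the two values are disjoint, which gives the claim. ∎

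**Proof of Lemma A.3.** Let $G(f)=(m/\theta_1)\sin(\theta_1f/m)$. Its inverse is analytic on $|x|<m/\theta_1$ and satisfies $|G^{-1}(x)|\le2|x|$ there. Thus $\tilde q(t)=q(G^{-1}(2M_1\cos t))$ is even and periodic, and $\|\tilde q\|_{C^s}\le C\|q\|_{C^s}$ uniformly in large $m$.

Take the de la Vallée Poussin mean of $\tilde q$ that has degree below $m$ and reproduces degree $m/2$. This linear operator has norm at most 3 and commutes with differentiation. By Jackson's theorem, its error in $C^2$ is at most $Cm^{2-s}\|\tilde q\|_{C^s}$ (DeVore and Lorentz, 1993).

The mean equals $Q(\cos t)$ for a polynomial $Q$ of degree below $m$. Set $\Pi q(f)=Q(G(f)/2M_1)$. On $|f|\le M_1$, the map $f\mapsto\arccos(G(f)/2M_1)$ has bounded derivatives, which proves (b).

Expanding $Q$ in Chebyshev polynomials shows that its coefficients have absolute sum at most $C^m\|q\|_\infty$. Expanding the powers of $G$ in exponentials then proves (a).

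In case (c), $\tilde q$ is analytic and bounded by $C^m$ on $|\operatorname{Im}t|\le\frac12\log m$. Its $l$th Fourier coefficient is therefore at most $C^mm^{-|l|/2}$. Summing over $|l|>m/2$ with weights $l^2$ proves (c). ∎

**Proof of Lemma A.4.** We use Davydov's inequality (Doukhan, 1994): variables with mixing coefficient $\alpha$ satisfy
$$|\operatorname{Cov}(Y,Y')|\le C\alpha^{1-1/p_1-1/p_2}\|Y\|_{L^{p_1}}\|Y'\|_{L^{p_2}}.$$

*The selected units.* The expected sum of $\bar\alpha_{ij}$ over distinct $i,j\in I\cup\{i_0\}$ is at most $Cn^2/N$. With probability $1-O(1/n)$, all these coefficients are therefore at most $n^3/N$. Also, $\sum_i\bar\alpha_{ii_0}=O_P(1)$. We condition on such a selection.

The choice of $\gamma$ gives $(n^3/N)^{1+3/\delta}\le1/(nN)$ and $n^3/N\le1/n$. Hence, for distinct selected $i,j$ and functions with $|g|\le1$ and $|g_i(x)|\le1+|x|$,
$$|\mathbb E[e_{it}g(e_{jt})]|\le\frac C{nN},\qquad\operatorname{Var}\Big(\frac1n\sum_{i\in I}g_i(e_{it})\Big)\le\frac Cn.\tag{A.4}$$
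In the same way, $\bar e_t=N^{-1}\sum_ie_{it}$ satisfies $\mathbb E\bar e_t^2\le C/N$ and $|\mathbb E\bar e_tv_t|\le CN^{-1}\sum_i\bar\alpha_{ii_0}$.

*The loadings.* Write $\widehat\lambda_i=\widehat a\lambda_i+D_i$, where
$$\widehat a=\mathrm{av}_1[f_t(v_t-\mathrm{av}_1v_t)],\qquad D_i=\mathrm{av}_1[e_{it}(v_t-\mathrm{av}_1v_t)].$$
We have $\operatorname{Cov}(f_t,v_t)=\theta_0\lambda_{i_0}\operatorname{Var}f_t+O(\theta_0^3)$ and $\operatorname{Var}f_t\ge1/M$. A small fixed $\theta_0$ therefore gives the bounds on $\widehat a$.

The bounds on $\bar e_t$ give $N^{-1}\sum_iD_i=O_P(r_{NT})$. Thus
$$\widehat f_t=\{1+O_P(r_{NT})\}f_t^\circ+O_P(1)\,\bar e_t,$$
with coefficients determined by the first subsample. This proves (a).

By (A.4), $n^{-1}\sum_{i\in I}a_iD_i$ has $L^2$ norm at most $C\varrho$ for any nonrandom $|a_i|\le1$. Each $D_i$ with $i\in I$ has $L^2$ norm at most $Cr_{NT}$. Since $T\ge N$, it follows that $\max_{i\in I}|D_i|=o_P(1)$ and $n^{-1}\sum_{i\in I}D_i^2=O_P(\varrho)$.

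Put $\ell_i=-D_i/\widehat\lambda_i$, so that $X_{it}=(1+\ell_i)f_t^\circ+e_{it}/\widehat\lambda_i$. Let $\varphi_i$ be the characteristic function of $e_{it}$. Put $\phi_i(\theta)=\varphi_i(\theta/\widehat\lambda_i)$ and $\phi=n^{-1}\sum_{i\in I}\phi_i$. For $l=0,1$, $|\theta|\le1$ and $\vartheta=\theta/\widehat a$,
$$\ell_i\phi_i^{(l)}(\theta)=-(\widehat a\lambda_i)^{-1-l}\varphi_i^{(l)}(\vartheta/\lambda_i)D_i+O(D_i^2).$$
Average over $I$ and factor out $\widehat a^{-1-l}$. The supremum of the leading term over bounded $\vartheta$ is at most its modulus at zero plus the integral of the modulus of its derivative. Both involve bounded nonrandom weights. Hence
$$\sup_{|\theta|\le1}\Big|\frac1n\sum_{i\in I}\ell_i\phi_i^{(l)}(\theta)\Big|+\frac1n\sum_{i\in I}\ell_i^2=O_P(\varrho),\qquad l=0,1.\tag{A.5}$$
The case $l=0$, $\theta=0$ also bounds $n^{-1}\sum_{i\in I}\ell_i$.

*The characteristic function.* Let $t$ lie outside the first subsample. By (A.4), for distinct $i,j\in I$,
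$$\mathbb E^*[\mathrm i(X_{it}-X_{jt})e^{\mathrm i\theta X_{it}}]=e^{\mathrm i\theta(1+\ell_i)f_t^\circ}\{\phi_i'(\theta)+\mathrm i(\ell_i-\ell_j)f_t^\circ\phi_i(\theta)\}+O\Big(\frac1{nN}\Big).$$
Expanding in $\ell_i$ and using (A.5), here and in $U_t$, gives
$$\mathbb E^*U_t=e^{\mathrm i\theta f_t^\circ}\phi(\theta)+O_P(\varrho),\qquad\mathbb E^*V_t=e^{\mathrm i\theta f_t^\circ}\phi'(\theta)+O_P(\varrho).\tag{A.6}$$

We have $V_t=\frac n{n-1}(U_t'-\mathrm i\bar X_tU_t)$, where $\bar X_t=n^{-1}\sum_{i\in I}X_{it}$. By (A.4), each of $U_t$, $U_t'$ and $\bar X_t$ has $\mathbb E^*$-variance at most $C/n$. Since $|U_t|\le1$ and $\mathbb E^*\bar X_t$ is bounded, so does $V_t$.

With probability approaching one, $|\phi-1|$ and $|\mathrm{av}_2U_t-1|$ are at most $C|\theta|$. Choose $\theta_1\le1$ so that both are at most $1/2$ for $|\theta|\le\theta_1$. By (A.6) and the variance bounds, $\mathrm{av}_2[V_t-(\phi'/\phi)U_t]$ has $L^2$ norm $O_P(\varrho)$ given the first subsample, uniformly in $\theta$. Consequently
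$$\frac{\widehat\phi(\theta)}{\phi(\theta)}=\exp\int_0^\theta\frac{\mathrm{av}_2[V_t-(\phi'/\phi)U_t]}{\mathrm{av}_2U_t}=1+O_P(\varrho)$$
uniformly. Together with (A.6) and the variance bound for $U_t$, this proves (b). ∎

### A.2 Proofs of the main theorems

**Proof of Theorem 1.** Let $\mathbf 1=(1,1,1)^\top$, and let $u$ denote the function $r\mapsto\mathbf 1^\top r$ on $\mathbb R^3$. Multiplication by $e^u$ distributes over convolution.

*Step 1: A multiplier that vanishes on the coordinate planes.* For $\theta\in\mathbb R^3$, let $L_\theta$ be the polynomial of degree at most two that interpolates $(2\pi)^{-1}\log x$ at the nodes $e^{2\pi\theta_1},e^{2\pi\theta_2},e^{2\pi\theta_3}$. Repeated nodes are understood in the Hermite sense.

The divided differences in Newton's formula are integrals of derivatives of the logarithm over convex combinations of the nodes. The coefficients of $L_\theta$ are thus smooth in $\theta$, and their derivatives of order at most $J+6$ are bounded by $Ce^{C\|\theta\|}$.

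Define $\psi(\theta)=\{L_\theta(1)-L_{-\theta}(1)\}/2$. This function is real and odd. It vanishes whenever a coordinate of $\theta$ is zero, since $1$ is then a node.

Uniqueness of interpolation gives $L_{\theta+z\mathbf 1}(x)=z+L_\theta(e^{-2\pi z}x)$ for real $z$. Hence
$$\psi(\theta+z\mathbf 1)=z+\tfrac12\{L_\theta(e^{-2\pi z})-L_{-\theta}(e^{2\pi z})\}.$$
The right side is entire in $z$. Using it to extend $\psi$, we obtain
$$\psi(\theta-\mathrm il\mathbf 1)=\psi(\theta)-\mathrm il,\qquad l\in\mathbb Z.\tag{A.7}$$

*Step 2: The shock.* Let $H\ge1$ and an integer $n\ge1$ be chosen below. Let $\varphi_n$ be the $N(0,nI_3)$ density, and put
$$\chi(\theta)=\int_{\|t\|\le2Hn}\varphi_n(\theta-t)\,dt,\qquad\eta=2N^{-1-\kappa},\qquad\mathcal Fk=\mathrm i\eta\psi\chi.$$
The function $\chi$ is entire and even, so $k$ is real. Along the direction $\mathbf 1$, the function $\mathcal Fk$ is entire and has Gaussian decay in horizontal strips. Shifting the contour and using (A.7) gives
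$$\mathcal F(e^{lu}k)(\theta)=\eta\{\mathrm i\psi(\theta)+l\}\chi(\theta-\mathrm il\mathbf 1),\qquad l\in\mathbb Z.\tag{A.8}$$

For $|l|\le n$, the derivatives of $\varphi_n(\theta-\mathrm il\mathbf 1)$ of order at most $J+6$ are bounded by $Ce^{3n/2-\|\theta\|^2/(4n)}$. The corresponding derivatives of (A.8) therefore have $L^1$ norm at most $\eta e^{CHn}$. Fourier inversion bounds $(1+\|r\|)^{J+6}e^{lu}|k(r)|$ by a quantity of the same form. Taking $l=\pm n$ yields
$$\int e^{n|u|}(1+\|r\|)^{J+2}|k(r)|\,dr\le\eta e^{C_1Hn},\tag{A.9}$$
where $C_1$ depends only on $\nu$.

Set $n=\lfloor\kappa\log N/(2C_1H)\rfloor$. The right side of (A.9) is then at most $2N^{-1-\kappa/2}$. Every vector $s_1\lambda_i+s_2\lambda_j$ has a zero coordinate. For large $N$, Lemma A.1 thus applies with $\Theta=\infty$.

*Step 3: Multiplying the shock by the odds.* Let $\Gamma$ be the uniform law on $[-1,1]^3$ convolved with $N(0,I_3/n)$. Put
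$$\rho=(k-e^uk+\eta\delta_0)*(e^u\Gamma).$$
By (A.8),
$$\mathcal F\rho(\theta)=\eta\big[\mathrm i\psi(\theta)\{\chi(\theta)-1\}+\{\mathrm i\psi(\theta)+1\}\{1-\chi(\theta-\mathrm i\mathbf 1)\}\big]\mathcal F\Gamma(\theta-\mathrm i\mathbf 1).$$
The last factor has modulus at most $Ce^{-\|\theta\|^2/(2n)}$.

For $l=0,1$, the quantity $1-\chi(\theta-\mathrm il\mathbf 1)$ is the integral of $\varphi_n(\theta-\mathrm il\mathbf 1-t)$ over $\|t\|>2Hn$. It is bounded by $C$ everywhere, and by $Ce^{-H^2n/4}$ when $\|\theta\|\le Hn$. Treating $\|\theta\|\le Hn$ and $\|\theta\|>Hn$ separately gives
$$|\mathcal F\rho(\theta)|\le Ce^{-H^2n/4}e^{C\|\theta\|-\|\theta\|^2/(4n)},$$
with $C$ independent of $H$.

For large $H$, it follows that $\sup|\rho|\le Ce^{-H^2n/5}$. By (A.9), we also have $\int\|r\|^3|\rho|\le C$. Hence $\|\rho\|\le C(R^3\sup|\rho|+R^{-3})$ for every $R>0$, so $\|\rho\|\le Ce^{-H^2n/10}$.

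For large $N$ we have $H^2n\ge H\kappa\log N/(4C_1)$. We can therefore fix $H$ so that $e^{-H^2n/10}\le N^{-a-1}$.

*Step 4: The two designs.* Define measures $\mu^\iota$ for $(y,f)$ through their restrictions $\mu^\iota_y$:
$$\mu^0_0=A_-*\Gamma,\qquad\mu^0_1=e^u\mu^0_0,\qquad\mu^1_0=A_+*\Gamma,\qquad\mu^1_1=e^{u-\eta}\mu^1_0.$$
The conditional odds of $y=1$ are exactly $e^u$ and $e^{u-\eta}$. These are logit models with $\beta_f=\mathbf 1$ and intercepts $0$ and $-\eta$.

For $y=0$ we have $A_+*\mu^0_0=A_-*\mu^1_0$. For $y=1$, the identity $A_+=A_-*\exp_*(k)$ gives
$$A_+*\mu^0_1-A_-*\mu^1_1=A_-*(e^uA_-)*(e^u\Gamma)*\{\exp_*(k)-\exp_*(e^uk-\eta\delta_0)\}.$$
The term in braces equals
$$(k-e^uk+\eta\delta_0)*\int_0^1\exp_*\{tk+(1-t)(e^uk-\eta\delta_0)\}\,dt.$$
By (A.9), the integral has bounded norm. By submultiplicativity,
$$\int e^{n|u|}(1+\|r\|)^JdA_\pm\le e.\tag{A.10}$$
Thus $\|A_+*\mu^0-A_-*\mu^1\|\le C\|\rho\|\le CN^{-a-1}$.

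It remains to bound the index. We have $\int e^{n|u|}d\Gamma\le2e^{5n}$. By (A.10), each $\mu^\iota$ gives the set $\{|u|>B\}$ mass at most $Ce^{5n-(n-1)B}$. With $B=H^2+6$, this is $O(N^{-a-1})$. Restricting both measures to $\{|u|\le B\}$ therefore preserves (A.1), and it does not change the conditional odds.

After normalization the index is bounded, and (A.10) bounds $\mathbb E\|f\|^{4+\delta}$. Each $A_\pm$ has an atom of mass at least $e^{-1/2}$ at zero. Hence each factor law dominates a fixed multiple of $\Gamma$ on $\{|u|\le B\}$. As $\Gamma$ converges to the uniform law on the cube, $\rho_{\min}(\mathbb Ezz^\top)$ is bounded below. Assumption 1 thus holds for some $M$, and Lemma A.2 completes the proof. ∎

**Proof of Theorem 2.**

*Step 1: The link.* Let $\chi$ be smooth, supported in $(-1/2,1/2)$ and equal to one on $[-1/4,1/4]$. Since $\Phi_*''(0)=0$, subtracting $\chi(u/c)\{\Phi_*(u)-\Phi_*(0)-\Phi_*'(0)u\}$ changes $\Phi_*$ by $O(c)$ in $C^2$ and makes it affine near zero. Fix a small $c$.

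Rescaling the index only multiplies $\beta$ by a constant. We may therefore work with a link $\Phi_0$ that equals $1/2+\sigma_0u$ on $[-6,6]$, and undo the rescaling at the end.

Let $S$ be the 3-periodic sequence with $(S_{-1},S_0,S_1)=(1,0,-1)$. Put $\Delta_j=2^{-j}/(4j^2)$ and $\tau_j=\Delta_j^s/j$, and define
$$\Phi(u)=\Phi_0(u)+\sigma_0\sum_{j\ge j_0}\tau_j\sum_{\varsigma=\pm1}\sum_{|l|\le2^j}S_l\,\chi\Big(\frac{u-\varsigma-1/j}{\Delta_j}-l\Big).$$
The bumps have disjoint supports, and those of level $j$ have $C^s$ norm $O(1/j)$. The series therefore converges in $C^s$, with norm $O(1/j_0)$. All changes to $\Phi_*$ are confined to a compact set and are small in $C^2$ for large $j_0$. Hence Assumption 2 and the required closeness hold.

For $|l|\le2^j$, $0\le\eta\le\Delta_j/4$ and $u=\varsigma+1/j+l\Delta_j$, the construction gives
$$\Phi(u+\eta)=\tfrac12+\sigma_0(u+\eta+\tau_jS_l),\qquad\Phi(u-4)=\tfrac12+\sigma_0(u-4).\tag{A.11}$$

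*Step 2: An identity for periodic sequences.* On 3-periodic sequences, let $(\mathsf DP)_l=P_{l-1}-P_{l+1}$ and $\mathsf K=e^{\omega\mathsf D}$, and let $S$ act by multiplication. In the coordinates $l=-1,0,1$, as $\omega\downarrow0$,
$$\frac{S-\mathsf K^{-1}S\mathsf K}{\omega}\to\mathsf DS-S\mathsf D=\begin{pmatrix}0&1&-2\\1&0&1\\-2&1&0\end{pmatrix}.$$
These matrices are symmetric, since $\mathsf K$ is orthogonal. The limit has eigenvalues $2$ and $-1\pm\sqrt3$. The eigenvector for $\sqrt3-1$ is $(1,1+\sqrt3,1)$.

For small $\omega$, the matrix $S-\mathsf K^{-1}S\mathsf K$ thus has an eigenvalue $c_\omega\sim(\sqrt3-1)\omega$ with an eigenvector $P$ close to that vector. Both $P$ and $P'=\mathsf KP$ have entries between positive constants, and
$$\mathsf K(SP)=(S+c_\omega)P'.\tag{A.12}$$

*Step 3: The shock.* Let $j$ be the least integer with $n:=2^j\ge H\log N$, where $H$ is a large constant. Write $\Delta=\Delta_j$ and $\tau=\tau_j$.

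Fix a smooth, odd, $2\pi$-periodic real function $\sigma$ that equals $2\sin(2\pi r/3)$ on $|\theta-2\pi r/3|\le1/2$ for every integer $r$. Define a real signed measure $k$ on $\Delta\mathbb Z$ by
$$\mathcal Fk(\theta)=\mathrm i\omega\sigma(\Delta\theta),\qquad\omega=\frac{c_1}{N\Delta^2}.$$
Then $\omega\to0$. The Fourier coefficients of $\sigma$ decrease faster than any power. For small $c_1$ and large $N$, Lemma A.1 therefore applies with $\Theta=1/(2\Delta)\ge n$.

Regard $K=\exp_*(k)$ as a sequence on $\mathbb Z$. Let $g_l=(b_1+b_2l\Delta)e^{-l^2/n}$ with $|b_1|,|b_2|\le1$. We claim that, for every 3-periodic $Q$ with bounded entries,
$$\|K*(Qg)-(\mathsf KQ)g\|\le Ce^{-cn},\tag{A.13}$$
where $c$ is an absolute constant.

By linearity, take $Q_l=e^{-2\pi\mathrm irl/3}$. Then $\mathsf KQ=e^{2\mathrm i\omega\sin(2\pi r/3)}Q$. The Fourier series of the difference in (A.13) is
$$\big\{e^{\mathrm i\omega\sigma(\theta)}-e^{2\mathrm i\omega\sin(2\pi r/3)}\big\}\sum_lg_le^{\mathrm il(\theta-2\pi r/3)}.$$
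The first factor vanishes within distance $1/2$ of $2\pi r/3$, modulo $2\pi$. Elsewhere the second factor is at most $Cn^{3/2}e^{-n/16}$, by Poisson summation.

The difference is thus $O(e^{-n/20})$ at every $l$. Its absolute second moment is $O(n^2)$. Splitting the sum at $|l|=e^{n/60}$ proves (A.13).

*Step 4: The two designs.* Let $w\in\{0,1\}$ and $\varsigma\in\{-1,1\}$ be fair coins, independent of each other and of an integer $l$ with $|l|\le n$. Put $f=\varsigma+l\Delta$ and $\eta=\tau c_\omega$, so that $\eta\le\Delta/4$ for large $N$.

Under $\mu^0$, the integer $l$ has weights $P_le^{-l^2/n}$ and $(\beta_0,\beta_w,\beta_f)=(1/j-4,\,4,\,1)$. Under $\mu^1$, it has weights $P'_le^{-l^2/n}$ and the coefficients are $(1/j-4,\,4+\eta,\,1)$. Both designs satisfy Assumptions 1 and 3, with $M$ independent of $a$.

Fix $\varsigma$ and $w$, and write $u=\varsigma+1/j+l\Delta$. We use the right sides of (A.11) for all $l\in\mathbb Z$, which costs $O(e^{-n/2})$ in total variation. Below, $\approx$ means equality up to $Ce^{-cn}$ in that norm.

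By (A.13), $K*(Pe^{-l^2/n})\approx P'e^{-l^2/n}$, so the weights summed over $y$ match. For $w=0$ the response probability is affine in $l$, so (A.13) also matches the weights of $y=1$. For $w=1$, equations (A.12) and (A.13) give
$$K*\big[\{\tfrac12+\sigma_0(u+\tau S)\}Pe^{-l^2/n}\big]\approx\{\tfrac12+\sigma_0(u+\tau S+\tau c_\omega)\}P'e^{-l^2/n}.$$
By (A.11), the factor in braces on the right is $\Phi(u+\eta)$, the response probability under $\mu^1$.

Hence $\|A_+*\mu^0-A_-*\mu^1\|\le\|K*\mu^0-\mu^1\|\le Ce^{-cn}$. Condition (A.1) holds when $H$ is large in terms of $a$. Finally, $2^j\asymp\log N$ and $j\asymp\log\log N$, so
$$\eta\asymp\frac{\Delta^{s-2}}{jN}\asymp\frac1{N(\log N)^{s-2}(\log\log N)^{2s-3}}.$$
Lemma A.2 completes the proof. ∎

**Proof of Theorem 3.** Condition on the selected indices and the first two subsamples. Let $\beta^\circ=(\beta_0,\beta_w^\top,\widehat a\beta_f)^\top$ and $z_t^\circ=(1,w_t^\top,f_t^\circ)^\top$. By Lemma A.4, we can fix $M_1$ so that $|f_t^\circ|\le M_1-1$ and $\|\beta^\circ\|\le M_1$ with probability approaching one.

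Put $\Psi(b)=\mathbb Eq_b(y_{t+h},w_t,f_t^\circ)$, so that $\Psi(\beta^\circ)=0$. Since $W\ge1$ and $\Phi'$ is bounded below on bounded sets, for $\|b\|\le M_1$,
$$(\beta^\circ-b)^\top\Psi(b)\ge c\,\mathbb E\{(\beta^\circ-b)^\top z_t^\circ\}^2\ge c\|b-\beta^\circ\|^2.$$
It follows that
$$c\|\widehat\beta-\beta^\circ\|\le\|\Psi(\widehat\beta)\|\le2\sup_{\|b\|\le M_1}\|\widehat\Psi(b)-\Psi(b)\|.\tag{A.14}$$

Suppressing $(y_{t+h},w_t)$, the summand of $\widehat\Psi(b)$ equals
$$q_b(f_t^\circ)+\{R_b(\widehat f_t)-R_b(f_t^\circ)\}+\sum_{|l|\le m}c_l(b)Z_t(l\theta_1/m).\tag{A.15}$$
The choice of $m$ gives $(2m+1)(Cm)^m=N^{\gamma/5+o(1)}\le n^{1/4}$ for large $N$.

Let $\varkappa$ be the supremum of $\|R_b\|_{C^2(\mathbb R)}$ over $b$, $y$ and $w$. Recall that $e_t$ is independent of $(y_{t+h},z_t)$. Taylor's theorem and Lemma A.4(a) bound the mean of the second term in (A.15) by $O_P(\varkappa r_{NT})$. Lemmas A.3(a) and A.4(b) bound the mean of the third by $O_P(n^{-1/4}r_{NT})$. Both bounds are uniform in $b$.

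The map $b\mapsto q_b$ is Lipschitz in the supremum norm on the relevant compact set, and $\Pi$ is linear. By Lemma A.3(a), both (A.15) and its Lipschitz constant in $b$ are bounded by
$$L_t=C+(Cm)^m\sum_{|l|\le m}|Z_t(l\theta_1/m)|.$$
Lemma A.4(b) gives $\mathbb EL_t^2=O_P(1)$.

For a class indexed by a bounded Euclidean set, with envelope and Lipschitz constant $L_t$, the expected supremum of the centred sample average is at most $C(\mathbb EL_t^2/T)^{1/2}$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Together with (A.14), this yields
$$\|\widehat\beta-\beta^\circ\|=O_P\big(T^{-1/2}+(\varkappa+n^{-1/4})r_{NT}\big).$$

Lemma A.3(b) gives $\varkappa\le Cm^{2-s}$, which proves the first claim.

For the probit, $q_b$ is entire in $f$ and satisfies the growth condition of Lemma A.3(c). The same is true for the logit, since then $q_b=\{y-(1-y)e^{b^\top z}\}z$. In both cases $\varkappa\le C^mm^{-m/4}=N^{-\gamma/20+o(1)}$, which proves the second claim. ∎

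## References

Avanzi, B., Boglioni Beaulieu, G., Lafaye de Micheaux, P., Ouimet, F. and Wong, B. (2021). A counterexample to the existence of a general central limit theorem for pairwise independent identically distributed random variables. *Journal of Mathematical Analysis and Applications* 499.

Bai, J. and Ng, S. (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. *Econometrica* 74.

Bai, J. and Ng, S. (2008). Extremum estimation when the predictors are estimated from large panels. *Annals of Economics and Finance* 9.

Butucea, C. and Taupin, M.-L. (2008). New M-estimators in semi-parametric regression with errors in variables. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 44.

Chai, J., Fan, J., Gao, C. and Yin, Q. (2026). SMART fine-tuning factor augmented neural lasso. arXiv:2604.12288.

Cheng, T., Cong, J., Liu, F. and Yang, X. (2025). Binary response forecasting under a factor-augmented framework. arXiv:2507.16462.

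DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Doukhan, P. (1994). *Mixing: Properties and Examples*. Springer.

Evdokimov, K. S. and Zeleneev, A. (2023). Simple estimation of semiparametric models with measurement errors. arXiv:2306.14311.

Fan, J. and Gu, Y. (2024). Factor augmented sparse throughput deep ReLU neural networks for high dimensional regression. *Journal of the American Statistical Association* 119.

Gonçalves, S. and Perron, B. (2014). Bootstrapping factor-augmented regression models. *Journal of Econometrics* 182.

Gonçalves, S. and Perron, B. (2020). Bootstrapping factor models with cross sectional dependence. *Journal of Econometrics* 218.

Janson, S. (1988). Some pairwise independent sequences for which the central limit theorem fails. *Stochastics* 23.

Jiang, P., Uematsu, Y. and Yamagata, T. (2025). Bias correction in factor-augmented regression models with weak factors. arXiv:2509.02066.

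Kerns, G. J. and Székely, G. J. (2006). De Finetti's theorem for abstract finite exchangeable sequences. *Journal of Theoretical Probability* 19.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics* 20.

Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. *Journal of Multivariate Analysis* 65.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18.

Schennach, S. M. (2004). Estimation of nonlinear models with measurement error. *Econometrica* 72.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics, Theory and Methods* 18.

Stock, J. H. and Watson, M. W. (2002). Forecasting using principal components from a large number of predictors. *Journal of the American Statistical Association* 97.

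Taupin, M.-L. (2001). Semi-parametric estimation in the nonlinear structural errors-in-variables model. *Annals of Statistics* 29.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
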